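# SHARP TOLERANCE THRESHOLDS FOR THE NORM-GROWTH STOPPING TEST IN INEXACT RAYLEIGH QUOTIENT ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study inexact Rayleigh quotient iteration near a simple, isolated smallest eigenvalue of a Hermitian matrix or bounded self-adjoint operator, in exact arithmetic and with unpreconditioned Conjugate Residuals as inner solver. Simoncini and Eldén stop this solver when the norm of its iterate exceeds the reciprocal eigenvalue residual and changes by a relative amount below a tolerance $\tau$. Let $\kappa$ be the ratio of spread to gap. We prove that the worst-case order, uniformly in the dimension, is 2 for $\tau<4\kappa/(\kappa+1)^2$ and $3/2$ for $\tau>4\kappa/(\kappa+1)^2$. The sharp threshold is also found for tests that look back any fixed number of steps. For operators, if the initial error has almost everywhere positive spectral density on the unwanted interval, no fixed tolerance gives an order above 2, and the order is exactly $3/2$ for $\tau>4\sqrt\kappa/(\sqrt\kappa+1)^2$. An example with a shifted discrete Laplacian shows that, for some tolerances between these thresholds, the restart itself causes a premature stop.

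*AMS subject classification:* 65F15, 65F10.

*Key words:* Inexact Rayleigh quotient iteration, stopping criteria, order of convergence, lower bounds.

## 1 Introduction.

Suppose that a unit vector $z$ is a good approximation to the eigenvector $y_1$ belonging to the smallest eigenvalue $\lambda_1$ of a Hermitian matrix $A$. Set $\theta=z^*Az$ and $r=Az-\theta z$. A step of inexact Rayleigh quotient iteration (RQI) replaces $z$ by $w^{(m)}/\|w^{(m)}\|$. Here $w^{(m)}$ is the Conjugate Residuals (CR) iterate, which minimizes the norm of $r^{(m)}=z-(A-\theta I)w^{(m)}$ over the Krylov subspace $K_m(A,z)$.

Simoncini and Eldén [10] showed that progress towards $y_1$ is reflected in the growth of $\|w^{(m)}\|$, a quantity already used by Ruhe and Wiberg [9]. Their criterion [10, (7.2)] selects the first $m$ for which

$$\mathrm{stop}_w(m):=\frac{\big|\,\|w^{(m)}\|-\|w^{(m-d)}\|\,\big|}{\|w^{(m)}\|}<\tau
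\qquad\text{and}\qquad \|w^{(m)}\|>\frac1{\|r\|},\tag{1.1}$$

with $d=1$ and a fixed $\tau\in(0,1)$. We call the second condition the *safeguard*. We allow any delay $d\ge1$, because a delay is a customary protection against temporary stagnation; see e.g. [13].

It is proved in [10] that (1.1) reduces the eigenvalue residual. Xue and Elman [14] analyzed the inner stagnation further and adapted the criterion. Results on the order of convergence [1, 6, 8, 11] assume a bound on $\|r^{(m)}\|$, which (1.1) does not prescribe. We know of no earlier determination of the order that (1.1) delivers.

The answer involves two numbers. With $\kappa$ the ratio of spread to gap and $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, put

$$\tau_-=\Big(\frac{1-\gamma^{2d}}{1+\gamma^{2d}}\Big)^2,\qquad \tau_+=1-\gamma^{2d}.\tag{1.2}$$

For $d=1$ these are $4\kappa/(\kappa+1)^2$ and $4\sqrt\kappa/(\sqrt\kappa+1)^2$.

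We first show that the local order is always at least $3/2$, and at least 2 if $\tau<\tau_-$. Our main construction then shows that *the threshold $\tau_-$ cannot be raised*. For any $\tau>\tau_-$, every order strictly between $3/2$ and 2 occurs. It persists for $N$ outer steps on a matrix of order $N(d+1)+2$, and forever on a diagonal operator. Next we prove lower bounds for every sufficiently good starting vector with a positive spectral density: the order never exceeds 2, and it equals $3/2$ if $\tau>\tau_+$. Finally, we give a smooth example in which one inner cycle makes the next one stagnate at a predictable step.

In what follows $0<a<b$ and $\kappa=b/a$. The class $\mathcal A(a,b)$ consists of the Hermitian matrices and bounded self-adjoint operators with an eigenpair $(\lambda_1,y_1)$, $\|y_1\|=1$, such that the spectrum of $A-\lambda_1I$ on $y_1^\perp$ lies in $[a,b]$. The iteration is invariant under shifts, so we take $\lambda_1=0$. Every example can be made positive definite by a shift.

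The outer iterates are $z_i$, the cycle lengths are $m_i$, and $t_i=\tan\angle(z_i,y_1)$. Arithmetic is exact, and no outer stopping test is applied. We set $w^{(m)}=0$ for $m\le0$. Once the inner system is solved exactly, $w^{(m)}$ remains constant. The polynomials of degree at most $k$ form $\mathcal P_k$. The notation $X\asymp Y$ means that $X/Y$ lies between two positive constants.

## 2 The inner iteration and its stopping test.

Up to a phase, $z=(y_1+e)\cos\psi$ with $e\perp y_1$ and $t=\|e\|=\tan\psi>0$. Let $f=(A-\theta I)e$. For small $t$,

$$at^2/2\le\theta\le bt^2\le a/2,\qquad \|f\|\asymp t,\qquad\|r\|\asymp t.\tag{2.1}$$

Constants in this section depend only on $a$ and $b$.

For $k\ge0$, let $f_k$ be the shortest of the vectors $p(A)f$ with $p\in\mathcal P_k$ and $p(0)=1$. Set $\eta_k=\|f_k\|$, and $\eta_k=\eta_0$ for $k<0$. Multiplying $f_k$ by a scaled Chebyshev polynomial in $A$ gives

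$$\eta_{k+j}\le\frac{2\gamma^j}{1+\gamma^{2j}}\,\eta_k,\qquad j,k\ge0.\tag{2.2}$$

Let $P_k$ be the orthogonal projector onto $V_k=\mathrm{span}\{Af,\dots,A^kf\}$. Note that $f_k\perp V_k$.

**Lemma 2.1.** *Under* (2.1), *the CR iterates are*

$$w^{(k+1)}=\big(\omega_ky_1+(A-\theta I)^{-1}(\omega_kf_k+P_ke)\big)\cos\psi,\qquad
\omega_k=\frac{f_k^*e-\theta}{\theta^2+\eta_k^2}.\tag{2.3}$$

PROOF. Let $w=q(A)z$ with $q\in\mathcal P_k$ and $q(0)=\omega$. For fixed $\omega$, the vector $q(A)f$ ranges over $\omega f_k+v$ with $v\in V_k$, and

$$\|z-(A-\theta I)w\|^2=\big(|1+\theta\omega|^2+\|e-\omega f_k-v\|^2\big)\cos^2\psi .$$

The best $v$ is $P_ke$. Minimizing over $\omega$ then gives $\omega_k$. □

The next lemma expresses both parts of (1.1), and the new error, through the numbers $\eta_k$.

**Lemma 2.2.** *There are $0<c_1<c_2$ such that the following holds for all sufficiently small $t$ and all $k\ge0$. First,*

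$$\|w^{(k+1)}\|=\frac{\theta}{\theta^2+\eta_k^2}\,\big(1+O(t+\eta_k/t)\big).\tag{2.4}$$

*Second, the safeguard holds at $m=k+1$ if $\eta_k\le c_1t^{3/2}$, and only if $\eta_k\le c_2t^{3/2}$. Third, if $\eta_k\le c_2t^{3/2}$, then*

$$\mathrm{stop}_w(k+1)=\frac{\eta_{k-d}^2-\eta_k^2}{\theta^2+\eta_{k-d}^2}+O(t^{1/2}),\tag{2.5}$$

*and $w^{(k+1)}$ is a multiple of $y_1+e_+$, where $e_+=Q(A)e$ with $Q\in\mathcal P_k$, $Q(0)=1$, and*

$$(A-\theta I)e_+=f_k+O(t^3+\eta_k^2/t),\qquad C^{-1}\eta_k\le\|e_+\|\le C(\eta_k+t^3).\tag{2.6}$$

PROOF. Let $W_k=\theta/(\theta^2+\eta_k^2)$. By (2.1), $W_k$ is bounded below by a positive constant. Since $|f_k^*e|\le\eta_kt$,

$$\omega_k=-W_k\big(1+O(\eta_k/t)\big).\tag{2.7}$$

The component of (2.3) orthogonal to $y_1$ has norm $O(W_k\eta_k+t)=O(W_kt)$, and (2.4) follows. It also holds for $k<0$, because $\eta_0\asymp t$. The statement on the safeguard follows from (2.4) and $W_k\|r\|\asymp t^3/(t^4+\eta_k^2)$.

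Now let $\eta_k\le c_2t^{3/2}$ and $\rho=W_{k-d}/W_k\le1$. By (2.4),

$$\|w^{(k+1-d)}\|/\|w^{(k+1)}\|=\rho+O(t^{1/2}+\rho\,\eta_{k-d}/t).$$

Since $\rho\,\eta_{k-d}\le(\theta^2+\eta_k^2)^{1/2}=O(t^{3/2})$, we obtain (2.5). Finally, $|\omega_k|\ge W_k/2$, and

$$(A-\theta I)e_+=f_k+P_ke/\omega_k.$$

The two terms are orthogonal, and the second has norm at most $2t/W_k$. This proves (2.6). □

In particular, for $t$ small in terms of $a,b,\tau$,

$$\eta_{k-d}\le\theta\sqrt{\tau/2}\quad\Longrightarrow\quad\text{(1.1) holds at }m=k+1.\tag{2.8}$$

Formula (2.5) shows two reasons why $\mathrm{stop}_w$ may be small. Either $\eta_{k-d}$ has come down to the level $\theta\asymp t^2$, or the last $d$ steps have reduced it only slightly. The safeguard excludes the second event only until the level $t^{3/2}$ is reached.

## 3 Safe tolerances.

**Theorem 3.1.** *There are $t_*>0$ and $C$, depending only on $a,b,d,\tau$, with the following property. If $A\in\mathcal A(a,b)$ and $0<t_0\le t_*$, then every inner cycle terminates, and*

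$$t_{i+1}\le Ct_i^{3/2}\le t_i^{5/4}.$$

*If $\tau<\tau_-$, then also $t_{i+1}\le Ct_i^2$.*

PROOF. Termination follows from (2.2) and (2.8). If the cycle ends at $m=k+1$, then $\eta_k\le c_2t^{3/2}$, and (2.6) gives the first bound. We choose $t_*<1$ with $Ct_*^{1/4}\le1$, so that the argument can be repeated.

At the final step we have $\eta_{k-d}^2-\eta_k^2\ge\tau_-\eta_{k-d}^2$. For $k\ge d$ this is (2.2), and for $k<d$ it follows from $\eta_k^2/\eta_0^2=O(t)$. If $\tau<\tau_-$ and $t_*$ is small, (2.5) therefore gives

$$\tau_-\,\frac{\eta_{k-d}^2}{\theta^2+\eta_{k-d}^2}\le\frac{\tau+\tau_-}2<\tau_- .$$

Hence $\eta_k\le\eta_{k-d}=O(\theta)$, and (2.6) gives the quadratic bound. □

The number $\tau_-$ also appears in a fully explicit inequality, which turns $\mathrm{stop}_w$ into a bound for the linear system residual.

**Proposition 3.2.** *Let $A\in\mathcal A(a,b)$, $\lambda_1=0$ and $0<\theta<a/2$. Let $\hat\tau$ be the value of $\tau_-$ with $\kappa$ replaced by $(b-\theta)/(a-2\theta)$, and let $\chi=\theta(a-\theta)/(a-2\theta)^2$. If $m\ge2$ and $r^{(m)}\ne0$, then*

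$$\mathrm{stop}_w(m)\ge\hat\tau\,(1-m\chi)\,\|r^{(m-d)}\|^2 .$$

PROOF. See Appendix A. □

For Example 1 of [10] one has $\kappa\approx750$, so that $\tau_-\approx0.005$ and $\tau_+\approx0.14$. In its first cycle $\chi\approx9\cdot10^{-4}$. Of the tolerances $10^{-1},10^{-2},10^{-3}$ used there, only the last is below $\tau_-$.

## 4 Slow convergence above the threshold.

**Theorem 4.1.** *Let $\tau_-<\tau<1$ and $N\in\{1,2,\dots,\infty\}$. There is a real diagonal $A\in\mathcal A(a,b)$ of order $N(d+1)+2$, acting on $\ell^2$ if $N=\infty$, with the following property. For every $\nu\in(3/2,2)$ and every sufficiently small $\varepsilon>0$, there is a starting vector for which*

$$C^{-1}\varepsilon^{\nu^i}\le t_i\le C\varepsilon^{\nu^i}\qquad\text{for all integers }0\le i\le N.$$

*The constant $C$ depends only on $a,b,d$.*

Thus $t_{i+1}\asymp t_i^\nu$. For the original test, a single matrix of order four already excludes every local bound $t_1\le Ct_0^{\nu}$ with $\nu>3/2$.

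For each cycle we hide a group of $d+1$ small components in the starting vector. The solver meets this group just when the safeguard becomes satisfied. The weights within a group are chosen as in Greenbaum's example of equality in the Chebyshev bound [4]. Earlier cycles distort these weights, and they depend in turn on the hidden components. A fixed point argument resolves this dependence.

PROOF. *Step 1: the matrix.* For a finite set $Y\subset[a,b]$, let $\ell_x^Y$, $x\in Y$, be its Lagrange polynomials. If the real numbers $f(x)$ are nonzero, the Cauchy–Schwarz inequality gives

$$\min_{p\in\mathcal P_{|Y|-1},\ p(0)=1}\ \sum_{x\in Y}|p(x)f(x)|^2=\Big(\sum_{x\in Y}\frac{\ell_x^Y(0)^2}{f(x)^2}\Big)^{-1}.\tag{4.1}$$

Let $a=\xi_0<\dots<\xi_d=b$ be the extreme points of the Chebyshev polynomial of degree $d$ on $[a,b]$. For small $\sigma>0$ and integers $1\le l\le N$, put

$$X_0=\{a+\sigma\},\qquad X_l=\{\xi_0+2^{-l}\sigma,\dots,\xi_{d-1}+2^{-l}\sigma,\ \xi_d-2^{-l}\sigma\}.$$

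We call these points *nodes*. The diagonal of $A$ consists of $0$ and the nodes, and we index vectors in $y_1^\perp$ by the nodes. Set

$$Y_i=X_0\cup\dots\cup X_i,\qquad n_i=|Y_i|,\qquad k_i=n_i+d=|Y_{i+1}|-1.$$

For $l\ge1$ and $x\in X_l$, define

$$\Lambda_l=\sum_{x'\in X_l}|\ell_{x'}^{X_l}(0)|,\qquad v(x)=\big(|\ell_x^{X_l}(0)|/\Lambda_l\big)^{1/2}.$$

Let $R_l\in\mathcal P_d$ take the values $\operatorname{sign}\ell_x^{X_l}(0)/\Lambda_l$ on $X_l$. Then $R_l(0)=1$ and $\sum_{X_l}v(x)^2=1$.

These signs alternate. Hence, as $\sigma\to0$, $R_l$ tends to the scaled Chebyshev polynomial and $\Lambda_l\to\Lambda:=(1-\tau_-)^{-1/2}$, uniformly in $l$. Fix $\sigma$ so small that $\Lambda_l$ and $v(x)$ are within a factor 2 of their limits, $|R_l|\ge1/(2\Lambda)$ at all nodes, and

$$\sup_l\,(1-\Lambda_l^{-2})<\tau,\qquad |\ell_x^{Y_{i+1}}(0)|\ge2\quad(x\in Y_i).\tag{4.2}$$

To see that the last condition can be met, let $j=\max(i,1)$. In the product $\prod_{x'\ne x}x'/|x'-x|$, at least $j$ factors are at least $a/\sigma$. The others, at most $2(d+1)j$ in number, are at least $a/b$.

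Put

$$\Omega_i(x)=\prod_{x'\in Y_i}(1-x/x'),\qquad \bar Q_i=\Omega_iR_{i+1}.$$

Each node in $Y_i$ is at distance at least $2^{-i-1}\sigma$ from all other nodes. Consequently $\Omega_i$, $\bar Q_i$ and the Lagrange polynomials of $Y_i$ and $Y_{i+1}$ are bounded on $[0,b]$ by $M_i=\exp(C'(i+1)^2)$, for a suitable $C'$. Likewise, $|\Omega_i|$ and $|\bar Q_i|$ are at least $1/M_i$ at the nodes outside $Y_i$.

*Step 2: a map on sequences of polynomials.* For $0\le i<N$, let $\mathcal Q_i$ be the compact convex set of real $Q\in\mathcal P_{k_i}$ with $|Q-\bar Q_i|\le1/(2M_i)$ on $[0,b]$. Write $\varepsilon_i=\varepsilon^{\nu^i}$.

Given $(Q_i)\in\prod\mathcal Q_i$, we define vectors $e_i$ and polynomials $Q_i'$ recursively. Outside $Y_i$, let

$$e_i(x)=\frac{\varepsilon_{l+1}v(x)}{x\,\Omega_l(x)\prod_{i\le j<l}Q_j(x)},\qquad x\in X_{l+1},\quad l\ge i.\tag{4.3}$$

On $Y_i$, let $e_0(a+\sigma)=\varepsilon$, and $e_i(x)=Q'_{i-1}(x)e_{i-1}(x)$ for $i\ge1$. Let $Q_i'$ be the polynomial $Q$ of Lemma 2.2 for $e=e_i$ and $k=k_i$.

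Let $\nu'$ be the midpoint of $(2-1/\nu,\,3/2)$, and let $c=\min\{1,a/2,1/(4b\Lambda)\}$. We prove by induction that the definitions make sense and that

$$|e_i(x)|\ge\varepsilon_i^{\nu'}\quad(x\in Y_i),\qquad c\,\varepsilon_i\le\|e_i|_{Y_i}\|\le\varepsilon_i/c.\tag{4.4}$$

This holds for $i=0$. Assume it for some $i<N$, and use the notation of Section 2 with $e=e_i$.

The symbol $\zeta$ will denote any quantity bounded in modulus by $\varepsilon_i^\alpha$, where $\alpha>0$ depends only on $\nu$. The bound must hold for all $\varepsilon$ below a number independent of $i$ and $(Q_j)$. Since $\nu^i$ grows faster than $(i+1)^3$, a factor $\exp(O((i+1)^3))$ can be absorbed in $\zeta$.

By (4.3), the part of $e$ on $X_{l+1}$ has norm at most $\varepsilon_{l+1}\exp(O((l+1)^3))$. So the part on $X_{i+1}$ has norm $\varepsilon_i\zeta$, and the part outside $Y_{i+1}$ has norm $\varepsilon_{i+1}\zeta$. Therefore $t\asymp\varepsilon_i$, $\theta\asymp\varepsilon_i^2$, and

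$$\Omega_i(x)f(x)=\varepsilon_{i+1}v(x)(1+\zeta),\qquad x\in X_{i+1}.\tag{4.5}$$

*Step 3: the cycle stops at $m=k_i+1$.* Applying (4.1) to $Y_i$ and using $\nu'<3/2$, we get

$$t^{3/2}/\eta_k=\zeta\qquad(k<n_i).\tag{4.6}$$

The trial polynomials $\Omega_i$ and $\bar Q_i$ give the upper bounds in

$$\eta_{n_i}\le\varepsilon_{i+1}(1+\zeta),\qquad \eta_{k_i}=\varepsilon_{i+1}\Lambda_{i+1}^{-1}(1+\zeta).\tag{4.7}$$

For the lower bound on $\eta_{k_i}$, apply (4.1) to $Y_{i+1}$ and write $\ell_x=\ell_x^{Y_{i+1}}$. For $x\in X_{i+1}$ we have $\ell_x(0)=\ell_x^{X_{i+1}}(0)/\Omega_i(x)$. By (4.5), these nodes contribute $\Lambda_{i+1}^2\varepsilon_{i+1}^{-2}(1+\zeta)$ to the sum. By (4.4), the nodes in $Y_i$ contribute $\varepsilon_{i+1}^{-2}\zeta$.

Lemma 2.2 now decides the test. For $k<n_i$ the safeguard fails by (4.6). For $k\ge n_i$ it holds, since $\nu>3/2$. If $n_i\le k<k_i$, then $k-d<n_i$, so $\mathrm{stop}_w(k+1)=1+\zeta>\tau$. Finally, (4.7) and (4.2) give

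$$\mathrm{stop}_w(k_i+1)\le1-\Lambda_{i+1}^{-2}+\zeta<\tau .$$

*Step 4: the new error.* Let $k=k_i$, $\eta=\eta_k$ and $\omega=\omega_k$. Since $1<\nu<2$, both $\eta/t$ and $\theta/\eta$ are of type $\zeta$. By (2.7),

$$\omega=-\theta\eta^{-2}(1+\zeta),\qquad\theta\omega=\zeta.$$

The CR residual equals $((1+\theta\omega)y_1+h)\cos\psi$, where

$$h=e-\omega Q_i'(A)f=e-P_ke-\omega f_k,\qquad\|h\|\le t+|\omega|\eta=O(\theta/\eta).$$

For $x\in Y_{i+1}$, this residual is orthogonal to $(A-\theta I)\ell_x(A)z$. Hence

$$h(x)f(x)=\theta(1+\theta\omega)\ell_x(0)-\sum_{x'\notin Y_{i+1}}h(x')f(x')\ell_x(x')=\theta\big(\ell_x(0)+\zeta\big).$$

Solving for $Q_i'(x)$ yields

$$Q_i'(x)=\frac{\eta^2}{f(x)^2}\Big(\ell_x(0)-\frac{e(x)f(x)}\theta+\zeta\Big),\qquad x\in Y_{i+1}.\tag{4.8}$$

The numbers $e(x)f(x)/\theta$ are nonnegative, and they sum to 1 because $e^*f=\theta$.

For $x\in Y_i$, condition (4.2) shows that the bracket in (4.8) has modulus between $1/2$ and $M_i+2$. Using (4.4), we obtain $Q_i'(x)=\zeta$ and, with a fixed $c'>0$,

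$$\varepsilon_{i+1}^{\nu'}\le c'\varepsilon_{i+1}^2/\varepsilon_i\le|e_{i+1}(x)|\le\varepsilon_{i+1}\zeta .$$

For $x\in X_{i+1}$ we have $e(x)f(x)/\theta=\zeta$. Then (4.5), (4.7) and (4.8) give

$$Q_i'(x)=\bar Q_i(x)(1+\zeta),\qquad |e_{i+1}(x)|=\frac{\varepsilon_{i+1}v(x)}{x\Lambda_{i+1}}(1+\zeta).$$

This proves (4.4) for $i+1$. Moreover, $Q_i'-\bar Q_i$ is of type $\zeta$ at the $k_i+1$ nodes of $Y_{i+1}$. By interpolation the same holds on $[0,b]$, so $Q_i'\in\mathcal Q_i$.

*Step 5: the fixed point.* The map $(Q_i)\mapsto(Q_i')$ sends $\prod\mathcal Q_i$ into itself. It is continuous in the product topology. Indeed, the components (4.3) have a square summable majorant independent of $(Q_j)$, and each $Q_i'$ comes from a least squares problem of full rank with $\omega\neq0$.

The Schauder–Tychonoff theorem provides a fixed point. There, $e_{i+1}=Q_i'(A)e_i$ at all nodes. By Step 3, the normalized vectors $y_1+e_i$ are the iterates produced by (1.1), and $\|e_i\|\asymp\varepsilon_i$. □

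Since $\tau_-=\tanh^2(d\log(1/\gamma))$, Theorems 3.1 and 4.1 also determine the delay needed to make a given tolerance safe. Apart from the case of equality, quadratic convergence is guaranteed on $\mathcal A(a,b)$ exactly when

$$d>\frac{\operatorname{artanh}\sqrt\tau}{\log(1/\gamma)}.$$

For large $\kappa$ the right side is asymptotic to $\frac12\sqrt\kappa\operatorname{artanh}\sqrt\tau$. Hence no fixed pair $(d,\tau)$ is safe for all $\kappa$.

**Example 1.** At an interior eigenvalue, every tolerance can be unsafe for $d=1$. The proof of Lemma 2.2 uses only that $a\le|x|\le b$ on the unwanted spectrum and that $|\theta|\asymp t^2$, with $|\theta|$ in the numerator of (2.4).

Take $A=\mathrm{diag}(0,2,-1,1)$ and $z$ proportional to $(1,\varepsilon,\varepsilon^\nu,3\varepsilon^\nu)$, where $3/2<\nu<2$. Then $\theta\sim2\varepsilon^2$. The trial polynomial $1-x/2$ and formula (4.1) show that $\eta_1^2\sim\eta_2^2\sim\frac92\varepsilon^{2\nu}$. Thus $\mathrm{stop}_w(2)=1$, whereas $\mathrm{stop}_w(3)\to0$ and the safeguard holds. For every $\tau$ we get $t_1\asymp t_0^\nu$ as $\varepsilon\to0$.

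## 5 Problems with a spectral density.

The vectors in Theorem 4.1 are strongly graded. We now turn to errors that are spread over the whole interval. Here the lower bounds require no tuning of the starting vector.

**Theorem 5.1.** *Let $A\in\mathcal A(a,b)$, and let $z_0$ be proportional to $y_1+e_0$, with $e_0\perp y_1$ and $t_0\le t_*$. Assume that the absolutely continuous part of the spectral measure of $e_0$ has positive density almost everywhere on $[a,b]$. Then, for every $\tau\in(0,1)$,*

$$\limsup_{i\to\infty}\frac{\log t_{i+1}}{\log t_i}\le2,\qquad m_0+\dots+m_{i-1}\sim\frac{\log t_i}{\log\gamma}.$$

*The quotient $\log t_{i+1}/\log t_i$ tends to $2$ if $\tau<\tau_-$, and to $3/2$ if $\tau>\tau_+$.*

PROOF. We use the Erdős–Turán criterion [12, Chapters 3 and 4]. For such a measure, it states that the ratio of the maximum norm on $[a,b]$ to the $L^2$ norm is at most $\exp(o(n))$ on $\mathcal P_n$. Together with Chebyshev's extremal property, this gives

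$$\|F(A)e_0\|\ge\gamma^{\,n+o(n)}\qquad(F\in\mathcal P_n,\ F(0)=1),\tag{5.1}$$

uniformly in $F$.

Let $k_i=m_i-1$, $N_i=k_0+\dots+k_{i-1}$ and $L_i=\log t_i/\log\gamma$. The $i$th error has the form in (5.1) with $n=N_i$, so $L_i\le N_i+o(N_i)$. By Theorem 3.1, $L_i$ grows geometrically, and therefore $i=o(N_i)$.

In cycle $i$ we have $\eta_k\le2b\gamma^kt_i$. By (2.8), $k_i\le L_i+O(1)$. Then (2.6) gives $t_{i+1}\le C\gamma^{k_i}t_i$, so $L_i\ge N_i-O(i)$. Consequently

$$L_i\sim N_i,\qquad L_{i+1}/L_i=1+k_i/N_i+o(1)\le2+o(1).\tag{5.2}$$

Together with Theorem 3.1, this proves everything except the assertion for $\tau>\tau_+$.

In that case choose $\tilde\gamma\in(0,\gamma)$ with $1-\tilde\gamma^{2d}<\tau$. Let $k'=L_i/2+O(1)$ be the first index with $2b\gamma^{k'}t_i\le c_1t_i^{3/2}$, and suppose that $k_i>k'$. For $k'\le k<k_i$ the safeguard holds, so $\mathrm{stop}_w(k+1)\ge\tau$. For large $i$, (2.5) then forces $\eta_k\le\tilde\gamma^d\eta_{k-d}$. Combining this with (5.1), we find

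$$\gamma^{\,N_i+k_i+o(N_i)}\le\eta_{k_i}\le C\,\tilde\gamma^{\,k_i-k'}\gamma^{\,k'+L_i}.$$

Hence $k_i-k'=o(N_i)$. In either case $k_i\le N_i/2+o(N_i)$. By (5.2) the upper limit of the quotient is at most $3/2$, and by Theorem 3.1 its lower limit is at least $3/2$. □

The hypothesis requires infinite dimension, but every finite part of such a run also occurs for a matrix. The Lanczos matrix of order $n$ generated by $(A,z_0)$, started from the first coordinate vector, has the same moments up to degree $2n-1$. It therefore yields the same stopping decisions and residual norms as long as $N_i\le n-2$.

To leading order, the total number of inner steps in Theorem 5.1 is independent of $\tau$, and by (5.1) it is optimal among polynomial methods. This agrees with the insensitivity of the overall cost reported in [10, Section 8]. The tolerance determines how this work is divided into outer steps.

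## 6 Stagnation caused by the restart.

One might expect that, for a smooth density, every tolerance below $\tau_+$ gives quadratic steps. The following example shows that this can fail already in the second cycle.

Let $\delta_0,\delta_1,\dots$ be the standard basis of $\ell^2$. Define $S\delta_j=\delta_{j-1}+\delta_{j+1}$, with $\delta_{-1}=0$, and let $J=(\gamma+\gamma^{-1})I-S$. This shifted discrete Laplacian has condition number $\kappa$. We take

$$A=0\oplus J,\qquad e_0=\varepsilon J^{-3/2}\delta_0 .\tag{6.1}$$

The spectral density of $e_0$ is proportional to $x^{-3}$ times a semicircle density.

**Theorem 6.1.** *Let $d=1$, and consider* (6.1) *as $\varepsilon\to0$. For every $\tau<\tau_+$ we have $t_1\asymp t_0^2$. If*

$$\frac{\tau_+}{1+\gamma^2/2}<\tau\le\frac{\tau_+}{1+\gamma^2/4},\tag{6.2}$$

*then for all sufficiently small $\varepsilon$,*

$$m_1=m_0+2,\qquad t_2\asymp t_1^{3/2}.$$

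PROOF. With $\Gamma=\gamma/(1-\gamma^2)$, the entries of $J^{-1}$ are

$$(J^{-1})_{jl}=\Gamma\,(\gamma^{|j-l|}-\gamma^{j+l+2}).\tag{6.3}$$

Suppose that the vectors $v_j=\pi_j(J)v_0$, with $\deg\pi_j=j$, are mutually orthogonal. The normal equations then show that

$$\min_{p\in\mathcal P_j,\ p(0)=1}\|p(J)J^{-1/2}v_0\|^2=\frac{v_j^*J^{-1}v_j}{\pi_j(0)^2},\tag{6.4}$$

with minimizer $\pi_j/\pi_j(0)$.

*The first cycle.* Here $f=(I-\theta_0J^{-1})\bar f$, where $\bar f=\varepsilon J^{-1/2}\delta_0$ and $\theta_0\sim\varepsilon^2\gamma\Gamma$. Replacing $f$ by $\bar f$ changes every norm $\|p(J)f\|$ by a factor $1+O(\varepsilon^2)$. In (6.4) we have $v_j=\delta_j$ and $\pi_j(0)=\gamma^{-j}(1-\gamma^{2j+2})/(1-\gamma^2)$. Thus the safeguard can hold only for indices $j$ tending to infinity, and for these

$$\eta_j^2\sim\varepsilon^2\Gamma(1-\gamma^2)^2\gamma^{2j}.\tag{6.5}$$

Whenever the safeguard holds, (2.5) gives

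$$\mathrm{stop}_w(j+1)=\frac{\tau_+}{1+\theta_0^2/\eta_{j-1}^2}+o(1).$$

Let $k=m_0-1$. For $\tau<\tau_+$ we obtain

$$\theta_0^2/\eta_k^2\ge\gamma^{-2}(\tau_+/\tau-1)-o(1).\tag{6.6}$$

On the other hand, (2.8) and (6.5) bound $\eta_k/\theta_0$ from below. Hence $t_1\asymp\eta_k\asymp\varepsilon^2$ and $\gamma^k\asymp\varepsilon$. This proves the first assertion.

*The restart vector.* Put $\varepsilon_1=\varepsilon/\pi_k(0)\asymp\varepsilon^2$. The minimal residual for $\bar f$ is $\bar f_k=\varepsilon_1J^{-1/2}\delta_k$. If $f_k=p(J)f$, then $\|p(J)\bar f\|^2=(1+O(\varepsilon^2))\|\bar f_k\|^2$, and $p(J)\bar f-\bar f_k$ is orthogonal to $\bar f_k$. Therefore $f_k=\bar f_k+O(\varepsilon^3)$. By (2.6),

$$e_1=\varepsilon_1J^{-3/2}(\delta_k+u),\qquad\|u\|=O(\varepsilon).$$

From (6.3), the new eigenvalue residual and Rayleigh quotient satisfy

$$\|r_1\|\sim\eta_k,\qquad\theta_1\sim\varepsilon_1^2\,\Gamma^2\,\frac{1+\gamma^2}{1-\gamma^2}.\tag{6.7}$$

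We show that $u$ can be neglected. For $p\in\mathcal P_{k+2}$,

$$\|p(J)\delta_k\|^2=\frac2\pi\int_0^\pi|p(\gamma+\gamma^{-1}-2\cos\phi)|^2\sin^2((k+1)\phi)\,d\phi .$$

By Bernstein's inequality, the cosine polynomial in this integral has modulus at least $\|p(J)\|/2$ on an interval of length $1/(2k+4)$. Hence $\|p(J)\|\le C\sqrt k\,\|p(J)\delta_k\|$. Since $\varepsilon\sqrt k\to0$, the minimal residual norms $\eta_j'$ of the second cycle satisfy

$$\eta_j'^2\sim\varepsilon_1^2E_j\qquad\text{uniformly for }j\le k+2,$$

where $E_j$ is the value of (6.4) for $v_0=\delta_k$.

*The second cycle.* Starting from $\delta_k$, orthogonal Krylov vectors are

$$\begin{aligned}
v_j&=\delta_{k-j}+\delta_{k+j}\qquad(1\le j\le k),\\
v_{k+1}&=Sv_k-v_{k-1}=\delta_{2k+1},\\
v_{k+2}&=Sv_{k+1}-\tfrac12v_k=\delta_{2k+2}+\tfrac12(\delta_{2k}-\delta_0).
\end{aligned}$$

Their polynomials satisfy $\pi_j(0)=\gamma^{-j}+\gamma^j$ for $1\le j\le k+1$, and $\pi_{k+2}(0)\sim\gamma^{-k-2}(1+\gamma^2/2)$. Again the safeguard requires $j\to\infty$. For such $j$, (6.3) gives $E_j\sim\Gamma\gamma^{2j}\varphi_j$, where

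$$\varphi_j=2-\gamma^{2(k+1-j)}\quad(j\le k+1),\qquad\varphi_{k+2}=\frac3{2+\gamma^2}.$$

Moreover, $\theta_1\asymp\varepsilon^4$ is negligible compared with $\eta'_{k+2}\asymp\varepsilon^3$. Whenever the safeguard holds and $j\le k+2$, it follows that

$$\mathrm{stop}_w(j+1)=1-\gamma^2\varphi_j/\varphi_{j-1}+o(1).$$

Up to $j=k+1$ the numbers $\varphi_j$ decrease. The value above is then at least $\tau_+-o(1)>\tau$, and the cycle continues. At $j=k+2$ it tends to $\tau_+/(1+\gamma^2/2)$, which is below $\tau$ by (6.2).

It remains to verify the safeguard at this step. By (2.4), (6.5) and (6.7),

$$\|w^{(k+3)}\|\,\|r_1\|\sim\frac{\theta_1\eta_k}{\eta_{k+2}'^2}\sim\frac{(1+\gamma^2)(2+\gamma^2)}{3\gamma^4}\cdot\frac{\theta_0}{\eta_k}.$$

The first factor is a constant greater than 2. The second is at least $1/2-o(1)$, by (6.2) and (6.6). Thus $m_1=k+3=m_0+2$. Finally, (2.6) gives $t_2\asymp\varepsilon^3\asymp t_1^{3/2}$. □

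The mechanism is an echo. The first cycle moves the error from site 0 to site $k$. In the second cycle it spreads in both directions, and its arrival at the boundary briefly slows the solver. The $\pi_j$ of this cycle are induced orthogonal polynomials in the sense of Gautschi and Li [3], who studied their recurrences for Chebyshev weights.

## 7 Relations to other convergence results.

A fixed bound $\|r^{(m)}\|\le\xi<1$ is known to give quadratic convergence [1, 8, 11]. By Proposition 3.2, the test (1.1) enforces such a bound near convergence when $\tau<\tau_-$. Theorem 4.1 shows that it need not do so for any $\tau>\tau_-$.

Jia [6] obtains higher orders under the hypothesis that a certain angle, determined by the inner residual, stays away from $\pi/2$. Under that hypothesis, a fixed $\xi$ gives cubic convergence, and $\|w^{(m)}\|\asymp\|r\|^{-1}$ corresponds to quadratic convergence. Our results show that the hypothesis cannot be dropped from estimates that are uniform in the dimension. In Theorem 4.1 the final inner iterate has norm $\asymp\|r\|^{2-2\nu}\gg\|r\|^{-1}$, yet the order is $\nu<2$. In Theorem 5.1 with $\tau<\tau_-$, the final inner residuals eventually stay below a fixed $\xi<1$, yet the order is exactly 2.

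## 8 Conclusions.

At a simple, isolated smallest eigenvalue, the norm-growth test guarantees order $3/2$ for every tolerance and order 2 below $\tau_-$. Uniformly in the dimension, neither exponent nor the threshold can be improved. Making a fixed tolerance safe requires a delay proportional to $\sqrt\kappa$. Above $\tau_+$, order $3/2$ occurs for every sufficiently good start with a positive spectral density.

Some questions remain. We have not determined the order at the borderline tolerances $\tau_\pm$. Our infinite slow runs use operators, and we do not claim that they exist in a fixed finite dimension. For smooth densities and $\tau_-<\tau<\tau_+$, the asymptotic order lies between $3/2$ and 2. Theorem 6.1 suggests that its exact value depends on how the echoes of successive restarts interact.

## Appendix A

We prove Proposition 3.2. The argument combines the equivalence of Galerkin RQI and Newton's method [10, Section 3] with the classical relation between Galerkin and minimal residual iterates [2].

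PROOF. Let $\Pi=I-zz^*$, and let $B=\Pi(A-\theta I)\Pi$ on $z^\perp$. For a unit vector $v\perp z$, Ky Fan's principle gives $v^*Av+\theta\ge a$. So the spectrum of $B$ lies in $[a-2\theta,\,b-\theta]$; cf. [7].

Let $s_j$ be the conjugate gradient iterates for $Bs=-r$, with $s_0=0$. Put $h_j=r+Bs_j$ and $g_j=-r^*s_j$. The vectors $h_j$ are mutually orthogonal. The numbers $g_j$ increase from 0 to $g=r^*B^{-1}r$, and

$$g-g_j=h_j^*B^{-1}h_j\le\frac{\|h_j\|^2}{a-2\theta},\qquad(A-\theta I)(z+s_j)=h_j-g_jz.\tag{A.1}$$

Passing to the limit in the second relation, and using $\sin^2\psi\le\theta/a$, we find

$$\frac1g=-z^*(A-\theta I)^{-1}z\ge\frac{\cos^2\psi}{\theta}-\frac{\sin^2\psi}{a-\theta}\ge\frac{a-2\theta}{\theta(a-\theta)}.$$

Thus $g/(a-2\theta)\le\chi$.

Let $k=m-1$. Since $r^{(m)}\ne0$, none of $h_0,\dots,h_k$ vanishes. The vectors $z+s_j$, $0\le j\le k$, span $K_m(A,z)$ by [10, Lemma 3.1]. Define

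$$D_k=\sum_{j=0}^k\frac1{\|h_j\|^2},\qquad G_k=\sum_{j=0}^k\frac{g_j}{\|h_j\|^2},\qquad H_k=\sum_{j=0}^k\frac{g_j^2}{\|h_j\|^2}.$$

Minimizing the residual in this basis, with the help of (A.1), gives

$$\|r^{(k+1)}\|^2=\frac1{1+H_k},\qquad w^{(k+1)}=-\frac{G_k}{1+H_k}(z+\bar s_k),$$

where

$$\bar s_k=\sum_{j=1}^k\Big(1-\frac{G_{j-1}}{G_k}\Big)(s_j-s_{j-1}).$$

The conjugate gradient steps $s_j-s_{j-1}$ have nonnegative mutual inner products [5]. Their coefficients in $\bar s_k$ are nonnegative and increase with $k$. Hence $\|\bar s_k\|$ is nondecreasing.

Let $l=k-d$. If $l\le0$, then $\mathrm{stop}_w(m)=1$ and the claim holds. It is also trivial if $m\chi\ge1$. Otherwise, using $H_k-H_l\le g(G_k-G_l)$,

$$\mathrm{stop}_w(m)\ge1-\frac{G_l(1+H_k)}{G_k(1+H_l)}\ge\Big(1-\frac{G_l}{G_k}\Big)\frac{1-(gG_l-H_l)}{1+H_l}.$$

By (A.1),

$$gG_l-H_l=\sum_{j\le l}\frac{g_j(g-g_j)}{\|h_j\|^2}\le m\chi.$$

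Since the $g_j$ increase, $G_l/G_k\le D_l/D_k$. Finally, $D_j^{-1/2}$ is the minimal residual norm after $j$ steps for $Bs=-r$. The bound (2.2), applied to $B$, therefore gives $1-D_l/D_k\ge\hat\tau$, which completes the proof. □
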